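# Euclidean Balanced $k$-Center Clustering When There Is Only One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

For constant $k$, Ding's $4$-approximation for balanced $k$-center clustering first picks centers among the input points and then compresses the data into a table of size independent of $n$. We ask what is lost if the data must be compressed first: it is spread over machines, and each machine sends a single message. We determine the best ratio in high-dimensional Euclidean space for every constant $k\ge7$, always measured against the optimum with unrestricted centers. The threshold is $\sqrt5$ for unrestricted centers, as the number of machines grows. It is $3\sqrt2\approx4.24$ for centers chosen from the input, for any fixed number of machines greater than one. Thus Ding's guarantee cannot be kept in one round.

Deterministic protocols come within $\epsilon$ of both thresholds by sending a number of vectors independent of $n$ and the dimension. Beating either threshold by $\epsilon$ requires $\Omega(n)$ bits, even with randomization, on instances whose lower size bound is $1$. On similar instances, one-pass streaming algorithms need $\Omega(n)$ bits for ratio $\sqrt3-\epsilon$.

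## 1 Introduction

Balanced $k$-center clustering asks for a partition of $n$ points into $k$ clusters, each of size between given bounds $L$ and $U$, whose largest radius is as small as possible. Ding et al. [7] gave a polynomial-time $6$-approximation for the metric version. For constant $k$, Ding [5, 6] gave a nearly linear time $4$-approximation. Goyal and Jaiswal [9] later obtained ratio $2$ against the best centers from the input, in time $k^{O(k)}n^{O(1)}$.

Ding's motivation is high-dimensional data that is too large for one machine. His algorithm takes candidate centers from Gonzalez's algorithm [8]. It tests them by counting the points in the $2^k-1$ regions formed by their balls and solving a small linear system. The counts are cheap to communicate, but they cannot be computed until the centers are known. We study how far the ratio can be improved, and whether it can even be preserved, when this interaction is removed.

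The mapping coresets of Bateni et al. [3] move each point to a locally computed center. For constant $k$ in Euclidean space, a routine calculation with this approach gives ratio $3+\epsilon$. The streaming algorithm of Jiang et al. [10] for capacitated $k$-center has a space bound exponential in the dimension at constant ratio. By contrast, capacitated $k$-median and $k$-means have $(1+\epsilon)$-coresets of size independent of $n$ and the dimension; see [15].

The closest lower bounds we know concern problems without size constraints. Agarwal and Sharathkumar [1] proved streaming barriers of $(1+\sqrt2)/2$ for Euclidean $1$-center and $\sqrt2$ for diameter. Chiplunkar et al. [4] proved a one-round barrier of $4$ for $k$-center in general metrics, for protocols that send subsets of the input.

**Our main result.** For constant $k\ge7$, the one-round thresholds are as follows.

| Centers | Achievable ratio | Ratio requiring $\Omega(n)$ bits |
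|---|---|---|
| anywhere in $\mathbb R^d$ | $\sqrt5+\epsilon$ | $\sqrt5-\epsilon$, with $2\lceil1/\epsilon\rceil$ machines |
| input points | $3\sqrt2+\epsilon$ | $3\sqrt2-\epsilon$, with two machines |

The second row uses the same convention as Ding's ratio $4$. The lower bounds (Theorem 1) allow arbitrary randomized messages and use $L=1$ and $d=O(\epsilon^{-2}\log n)$. The example has two slightly overfull clouds of points. One extra cluster may or may not be able to relieve both, and no machine knows in which direction to look. Hiding a point among nearly orthogonal vectors is an idea from [1].

The matching protocols (Theorem 2) work for every constant $k$ and all $L,U$. They replace Ding's regions by groups that are computed without knowing the centers. Their local running time is quadratic rather than nearly linear.

**Notation.** The input is a multiset $P$ of $n$ points in $\mathbb R^d$, with integers $1\le L\le n/k\le U$. All sets of points are counted with multiplicity. For a $k$-tuple $C$ of centers, possibly with repetitions, $\mathrm{cost}(C)$ is the least $r$ such that every point can be assigned to a center within distance $r$, with each center receiving between $L$ and $U$ points. The minimum over all $C\in(\mathbb R^d)^k$ is $r_{opt}$.

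In a *one-round protocol*, $P$ is split arbitrarily among $M$ machines. Everyone knows $n,d,k,L,U,M$. Each machine sends one message, depending on its own points and shared random bits, to a coordinator, which outputs $C$. The protocol has *ratio* $\rho$ if, on every input, $\mathrm{cost}(C)\le\rho\,r_{opt}$ with probability at least $2/3$. For a protocol *with input centers*, success also requires $C\in P^k$.

## 2 Our Lower Bound

### 2.1 Building Two Clouds And A Link

Fix integers $m\ge1$ and $s\ge3$ and a real $\eta\in(0,1)$. Let
$$L=1,\qquad U=m(s-1),\qquad d\ge4\eta^{-2}\ln(100ms),\qquad N=100md,$$
and let $V=\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, two independent uniform vectors of $V$ have inner product outside $[-\eta,\eta]$ with probability at most $2e^{-\eta^2d/2}$. Hence, among at most $10ms$ such vectors, all pairwise inner products lie in $[-\eta,\eta]$ with probability at least $0.99$. In that event we call the vectors *generic*.

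A *gadget* is built as follows. Choose $z$ uniformly from the grid $d^{-1/2}\{1,\dots,N\}^d$ and, independently, $v$ uniformly from $V$. For each sign $\sigma\in\{+,-\}$, put $a_\sigma=z+2\sigma v$ and use $m$ machines. Each of them receives a list
$$a_\sigma+w_1,\ \dots,\ a_\sigma+w_s,$$
where all *offsets* $w_t$, on all machines, are independent and uniform in $V$. These $ms=U+m$ points form *cloud* $\sigma$.

This describes an *unlinked* gadget. In a *linked* gadget, each machine of sign $\sigma$ has one offset, at an independent uniform position, overwritten by $-\sigma v$. The resulting point is $z+\sigma v$.

**Lemma 1.** *(i) A linked gadget can be partitioned into three clusters of radius at most $1$ and size in $[1,U]$. An unlinked gadget can be partitioned into four such clusters.*

*(ii) With probability at least $0.99$, an unlinked gadget has the following property. Whenever its points are assigned to at most three centers, with at most $U$ points per center, some point has squared distance at least $5-1/m-5\eta$ from its center. If the centers are points of the gadget, the bound improves to $18(1-\eta)$.*

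*Proof.* (i) In a linked gadget, assign the $2m\le U$ overwritten points to $z$, and the other $U$ points of cloud $\sigma$ to $a_\sigma$. In an unlinked gadget, use each $a_\sigma$ twice.

(ii) Assume that $v$ and the offsets are generic. Consider three clusters, some possibly empty. For each cloud, at least two clusters contain at least $m/2$ of its points, since otherwise the cloud has fewer than $U+m$ points. So some cluster contains at least $t=\lceil m/2\rceil$ points of each cloud.

Take $t$ such points from each cloud and move the origin to $z$. Each has the form $\pm2v+w$, so its squared norm is at least $5-4\eta$. Their mean $\bar w$ is an average of $2t$ offsets, so $\|\bar w\|^2\le1/(2t)+\eta$. The mean minimizes the average squared distance. Therefore the average squared distance of these points from any center is at least
$$5-4\eta-\|\bar w\|^2\ \ge\ 5-1/m-5\eta .$$

If the center of this cluster belongs to one cloud, take a point of the cluster from the other cloud. Their squared distance has the form $\|4v+w-w'\|^2$, which is at least $18-18\eta$. ∎

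### 2.2 Hiding The Link

The next lemma is the standard information argument for the index problem (see [11] for that problem). We include its proof. Distances between distributions are in total variation.

**Lemma 2.** *Let $w_1,\dots,w_s$ be independent with a common finitely supported law $\mu$, and let $Y$ be a $b$-bit function of them. Let $\Delta(u)$ be the distance between the law of $Y$ and its law after a uniformly chosen $w_t$ is overwritten by $u$. Then $\mathbb E_{u\sim\mu}\Delta(u)\le\sqrt{b/(2s)}$.*

*Proof.* Measure information in nats. By independence, $\sum_t I(w_t;Y)\le H(Y)\le b$. The law after overwriting is the average over $t$ of the law of $Y$ given $w_t=u$. Convexity, Pinsker's inequality and Jensen's inequality give
$$\mathbb E_u\Delta(u)\le\frac1s\sum_t\sqrt{I(w_t;Y)/2}\le\sqrt{b/(2s)}.\qquad∎$$

A machine may learn the center of its own cloud. The random shift $z$ ensures that this tells it almost nothing about $v$.

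**Lemma 3.** *Suppose that each of the $2m$ machines sends a $b$-bit function of its list, where $b\le s/(5000m^2)$. Then the joint laws of $z$, $v$ and all messages, in the linked and unlinked cases, are at distance at most $0.06$.*

*Proof.* Given $(z,v)$, the messages are independent in both cases. The distance is therefore at most the sum, over the machines, of the expected distance between the two conditional laws of that machine's message.

For a machine of sign $\sigma$, this term is $\mathbb E\,\Delta_{a_\sigma}(-\sigma v)$, where $\Delta_a$ is the function of Lemma 2 for a list centered at $a$. For fixed $v$, passing from $z$ to $a_\sigma$ shifts each coordinate by two grid steps. So the laws of $(a_\sigma,v)$ and $(z,v)$ are at distance at most $2d/N$. Since $0\le\Delta_a\le1$ and $z$ is independent of $v$, Lemma 2 yields
$$\mathbb E\,\Delta_{a_\sigma}(-\sigma v)\le\mathbb E\,\Delta_z(-\sigma v)+\frac{2d}N\le\frac1{100m}+\frac2{100m}.$$
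Summing over the $2m$ machines proves the lemma. ∎

### 2.3 The $\sqrt5$ And $3\sqrt2$ Barriers

We now use two gadgets, exactly one of which is linked. Seven centers suffice, but the coordinator must decide which gadget gets only three.

**Theorem 1.** *Fix $k\ge7$ and $\epsilon\in(0,1)$. For infinitely many $n$, with $L=1$, a suitable $U$ and $d=O(\epsilon^{-2}\log n)$, messages of $\Omega(\epsilon^3n)$ bits are needed by*

*(a) every one-round protocol with ratio $\sqrt5-\epsilon$, if $M\ge2\lceil1/\epsilon\rceil$;*

*(b) every one-round protocol with input centers and ratio $3\sqrt2-\epsilon$, if $M\ge2$.*

*Proof.* Take $\eta=\epsilon/5$, with $m=\lceil1/\epsilon\rceil$ for (a) and $m=1$ for (b). The bounds of Lemma 1(ii) then exceed $(\sqrt5-\epsilon)^2$ and $(3\sqrt2-\epsilon)^2$, respectively.

Every gadget lies in a fixed cube. Place two translates of this cube and $k-7$ single points at pairwise distances greater than $10$, and put an independent gadget in each cube. Each of $2m$ machines gets its list from both gadgets, and one of them also gets the single points. Any other machines get nothing. Thus $n=4ms+k-7$.

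For $h\in\{1,2\}$, let $\mathcal D_h$ be the distribution in which only gadget $h$ is linked. In $\mathcal D_0$ neither is linked. Under $\mathcal D_1$ and $\mathcal D_2$ we have $r_{opt}\le1$, by Lemma 1(i).

For the output $C$, put $g=1$ if at most three centers lie within distance $5$ of the first cube, and $g=2$ otherwise. Suppose that $\mathrm{cost}(C)\le5$. Each single point then uses up a center, and no center serves both gadgets. So gadget $g$ is served by at most three centers, which are points of that gadget if $C\in P^k$. By Lemma 1(ii), the success probability under $\mathcal D_h$ is at most $\Pr_{\mathcal D_h}[g=h]+0.01$.

Suppose that the messages have $b\le s/(5000m^2)$ bits. Fix the random bits and the other gadget, apply Lemma 3 to gadget $h$, and average. This gives
$$\Pr_{\mathcal D_h}[g=h]\le\Pr_{\mathcal D_0}[g=h]+0.06 .$$
For one value of $h$, the probability on the right is at most $1/2$. The protocol then succeeds with probability at most $0.57$, a contradiction. Hence $b>s/(5000m^2)$, which is $\Omega(n/m^3)$ for large $s$. ∎

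## 3 Our Matching Protocols

Throughout this section,
$$\delta=1/\lceil15/\epsilon\rceil,\qquad\theta=\delta^2/2,\qquad D=\lceil2/\theta^2\rceil .$$

### 3.1 Grouping The Points Without Knowing The Centers

We split the data into groups that either have small radius or behave like the clouds of Section 2. Fix a ball $B(a,R)$. A set $I\subseteq B(a,R)$ is *scattered* if $\langle p-a,q-a\rangle\le\theta R^2$ for every two of its members. A point $p$ is *aligned* with a vector $y$ if $\langle p-a,y\rangle>\delta R\|y\|$.

**Lemma 4.** *For any $y$, fewer than $1/\theta$ members of a scattered set are aligned with $y$.*

*Proof.* Suppose that $t\ge1$ members are aligned. Then $R>0$ and $y\neq0$. Summing over these members,
$$t^2\delta^2R^2<\Big\|\sum(p-a)\Big\|^2\le tR^2+t^2\theta R^2 .$$
Since $\delta^2=2\theta$, this gives $t<1/\theta$. ∎

We use alignment in two ways. Let $p\in B(a,R)$, $r\ge R$ and $c\in\mathbb R^d$, and put $h=\|a-c\|$.

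**(A)** If $h>(1+\delta)r$ and $\|p-c\|\le r$, then $p$ is aligned with $c-a$. Indeed, $\langle p-a,c-a\rangle\ge h^2-rh>\delta Rh$.

**(B)** If $p$ is not aligned with $a-c$, then
$$\|p-c\|^2\le h^2+r^2+2\delta rh\le(1+\delta)(h^2+r^2).$$

The next step is a geometric form of the Misra–Gries method of deleting tuples of distinct items [13]. The groups it produces resemble the "good sets" of Malliaris and Shelah [12].

**Lemma 5.** *For every positive integer $K$, any finite $Q\subseteq B(a,R)$ can be partitioned into a set $Q_0$ and fewer than $K$ further parts, such that $Q_0$ is a disjoint union of scattered sets of size $K$, and each further part lies in a ball of radius $\sqrt{1-\theta^2}\,R$. This takes $O(|Q|^2d)$ time.*

*Proof.* Scan the remaining points and grow a scattered set greedily. Whenever it reaches size $K$, move it to $Q_0$ and restart. The last scan ends with a maximal scattered set $J$ of size less than $K$. Attach each other remaining point $p$ to some $q\in J$ with $\langle p-a,q-a\rangle>\theta R^2$.

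Each $q\in J$ forms a part with its attached points. Center this part at $a'=a+\theta(q-a)$. An attached point satisfies
$$\|p-a'\|^2\le R^2-2\theta^2R^2+\theta^2R^2=(1-\theta^2)R^2 .$$
Also $\|q-a'\|\le(1-\theta)R\le\sqrt{1-\theta^2}\,R$. There are at most $|Q|/K+1$ scans, each taking $O(|Q|\min\{K,|Q|\}d)$ time. ∎

For fixed $k$ and $\delta$, ordinary Euclidean $k$-center has a deterministic $(1+\delta)$-approximation running in $O(nd)$ time [2]. Machine $i$ uses it to partition its points into at most $k$ sets, each inside a ball of radius $R_i\le(1+\delta)r_{opt}$. These sets are the nodes of depth $0$.

A node of depth $\ell<D$ is split by Lemma 5 with a parameter $K_\ell$. Its set $Q_0$, if nonempty, becomes a *scattered group* of depth $\ell$, with the same ball as the node. The further parts become its children. A node of depth $D$ becomes a *small group*; its radius is $(1-\theta^2)^{D/2}R_i\le R_i/2$.

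Put $N_0=k$ and $N_{\ell+1}=N_\ell K_\ell$, where
$$K_\ell=\begin{cases}\lceil(k+1)/\theta\rceil&\text{for unrestricted centers,}\\ \lceil(MN_\ell+1)/\theta\rceil&\text{for input centers.}\end{cases}$$
Each machine has at most $N_\ell$ nodes of depth at most $\ell$.

Write $a_G$ for the center of the ball of a group $G$, and let $R^*=\max_iR_i$. Both choices give $K_\ell\ge(k+1)/\theta$, so Lemma 4 implies:

**(C)** At most $\lfloor|G|/(k+1)\rfloor$ points of a scattered group $G$ are aligned with any given vector.

### 3.2 Testing A Tuple Of Centers

Let $C=(c_1,\dots,c_k)$ and $r\ge R^*$. For a group $G$ and an index $j$, put $h=\|a_G-c_j\|$. We call the pair $(G,j)$

- *near* if $G$ is small and $h\le3r/2$, or $G$ is scattered and $h\le(1+\delta)r$;
- *remote* if $G$ is scattered and $(1+\delta)r<h\le2r$;
- *forbidden* otherwise.

For a near pair, all of $G$ lies within distance $(2+\delta)r$ of $c_j$.

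As in [5], we use a variable $x_{G,j}\ge0$ for the number of points that $G$ gives to cluster $j$. The system $\mathcal S(C,r)$ is
$$\sum_jx_{G,j}=|G|\quad\text{for each }G,\qquad L\le\sum_Gx_{G,j}\le U\quad\text{for each }j,$$
$$x_{G,j}\le\Big\lfloor\frac{|G|}{k+1}\Big\rfloor\quad\text{for remote pairs},\qquad x_{G,j}=0\quad\text{for forbidden pairs}.$$
It depends on the groups only through their types, centers and sizes. It is a flow problem with integer bounds, so it has an integer solution whenever it is feasible. The bound on remote pairs is what lets us avoid the points on the far side of a group.

**Lemma 6.** *(i) If $\mathrm{cost}(C)\le r$, then $\mathcal S(C,r)$ is feasible.*

*(ii) Let $x$ be an integer solution and let $q_1,\dots,q_k\in\mathbb R^d$ be arbitrary. The points can be assigned according to $x$ so that every point $p$ assigned through a remote pair $(G,j)$ satisfies*
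$$\|p-q_j\|^2\le(1+\delta)\big(\|a_G-q_j\|^2+r^2\big).$$

*(iii) If $\mathcal S(C,r)$ is feasible, then $\mathrm{cost}(C)\le\sqrt{5(1+\delta)}\,r$.*

*Proof.* (i) Take the counts of a balanced assignment of radius at most $r$. Forbidden pairs are unused, by the triangle inequality. Remote pairs obey their bounds, by (A) and (C).

(ii) In each group $G$, serve the remote pairs first, one at a time. When $(G,j)$ is served, at most $(k-1)|G|/(k+1)$ points have been taken. By (C), at most $|G|/(k+1)$ points are aligned with $a_G-q_j$. So at least $|G|/(k+1)\ge x_{G,j}$ points are both available and not aligned. Assign $x_{G,j}$ of them and apply (B). Finally, distribute the remaining points among the near pairs as $x$ prescribes.

(iii) Apply (ii) with $q_j=c_j$, and note that $(2+\delta)^2\le5(1+\delta)$. ∎

### 3.3 Choosing The Centers

Let $t=4/\delta^2$, and let $T$ be the set of all averages of $t$ group centers, with repetition allowed. The proof below uses Maurey's sampling argument [14].

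**Lemma 7.** *For some $C\in T^k$, the system $\mathcal S\big(C,(1+\delta)^2r_{opt}\big)$ is feasible.*

*Proof.* Put $r_0=(1+\delta)r_{opt}\ge R^*$ and let $C^*$ be optimal. By Lemma 6(i), $\mathcal S(C^*,r_0)$ has a solution $x$. The set $A_j=\{a_G:x_{G,j}>0\}$ is nonempty and lies within distance $2r_0$ of $c^*_j$. Let $c'_j$ be the projection of $c_j^*$ onto the convex hull of $A_j$. This projection increases no distance to a point of $A_j$.

Draw $t$ independent points from a distribution on $A_j$ with mean $c'_j$. Their average has expected squared distance at most $4r_0^2/t=\delta^2r_0^2$ from $c'_j$. Hence some $c_j\in T$ is within $\delta r_0$ of $c'_j$.

For every pair used by $x$, replacing $c_j^*$ by $c_j$ increases $h$ by at most $\delta r_0$. Replacing $r_0$ by $(1+\delta)r_0$ increases each of the three thresholds by at least $\delta r_0$. So used near pairs stay near, used remote pairs become remote or near, and $x$ remains a solution. ∎

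For input centers, the machines also send *witnesses*: one point of each small group, and one of the scattered sets of size $K_\ell$ from each scattered group of depth $\ell$.

**Lemma 8.** *With the parameters for input centers, an integer solution $x$ of $\mathcal S(C,r)$ yields a $k$-tuple of witnesses of cost at most $3\sqrt2(1+\delta)r$.*

*Proof.* Fix $j$, and let $F$ be the set of groups $G$ such that $(G,j)$ is remote and $x_{G,j}>0$. If $F$ is empty, let $q_j$ be a witness of any group with $x_{G,j}>0$. Such a group exists because $L\ge1$, and $\|q_j-c_j\|\le(2+\delta)r$.

Otherwise, let $H\in F$ have the greatest depth, say $\ell$. Then $|F|\le MN_\ell$. Consider the $|F|$ vectors $a_H-c_j$ and $a_H-a_G$ for $G\in F\setminus\{H\}$. By Lemma 4, fewer than $|F|/\theta<K_\ell$ witnesses of $H$ are aligned with at least one of them. Let $q_j$ be a witness aligned with none. Since $\|a_H-c_j\|\le2r$ and $\|a_H-a_G\|\le4r$, (B) gives
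$$\|q_j-c_j\|^2\le5(1+\delta)r^2,\qquad\|q_j-a_G\|^2\le17(1+\delta)r^2\quad(G\in F).$$
The first inequality also holds when $F$ is empty.

Now apply Lemma 6(ii). A point assigned through a remote pair has squared distance at most $18(1+\delta)^2r^2$ from its new center. A point assigned through a near pair has distance at most
$$(2+\delta)r+\sqrt{5(1+\delta)}\,r\le(2+\sqrt5)(1+\delta)r .$$
Since $2+\sqrt5<3\sqrt2$, the lemma follows. ∎

### 3.4 The One-Round Algorithm

> **Algorithm 1**
>
> 1. Machine $i$ computes its groups. It sends $R_i$ and the type, depth, center and size of each group. For input centers, it also sends the witnesses.
> 2. For each $C\in T^k$, the coordinator finds the least $r\ge R^*$ such that $\mathcal S(C,r)$ is feasible. It keeps the tuple with the smallest $r$, together with an integer solution $x$.
> 3. It outputs $C$ or, for input centers, the tuple given by Lemma 8.

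In step 2, it suffices to try $R^*$ and the values $h/2$, $2h/3$ and $h/(1+\delta)$ for the distances $h=\|a_G-c_j\|$. Once the output and $x$ are announced, each machine can dispatch its own points by Lemma 6(ii).

**Theorem 2.** *Fix $k\ge1$, $M\ge1$ and $\epsilon\in(0,1)$. For all $d,L,U$, Algorithm 1 is a deterministic one-round protocol that achieves*

*(a) ratio $\sqrt5+\epsilon$, with $(2k/\epsilon)^{O(1/\epsilon^4)}$ vectors and numbers per machine;*

*(b) ratio $3\sqrt2+\epsilon$ with input centers, with $(2Mk/\epsilon)^{2^{O(1/\epsilon^4)}}$ vectors and numbers per machine.*

*The machines use $O(n^2d)$ arithmetic operations, and the coordinator uses $O(d)$.*

*Proof.* By Lemma 7, step 2 finds $r\le(1+\delta)^2r_{opt}$. Lemmas 6(iii) and 8 bound the two ratios by $\sqrt5(1+\delta)^3$ and $3\sqrt2(1+\delta)^3$. Since $\delta\le\epsilon/15$, these are at most the stated values.

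A machine has at most $N_D$ groups and $N_DK_{D-1}$ witnesses. The size bounds follow from the recurrence for $N_\ell$ and from $D=O(\epsilon^{-4})$. The time bounds follow from Lemma 5 and the fact that the number of groups is independent of $n$ and $d$. ∎

The messages need no hidden precision. Suppose that the coordinates are integers of $O(\log n)$ bits, as in Section 2 after scaling by $\sqrt d$. A nonzero $R_i$ is then at least $1/2$. We may run [2] with accuracy $\delta/2$ and spend the remaining slack on rounding the initial balls to $O(\log(nd))$ bits per number. Every later center arises from at most $D$ steps of the form $a+\theta(q-a)$. So each message has $O(d\log(nd))$ bits. In the setting of Theorem 1, the required message length therefore jumps from $O(\log^2n)$ to $\Omega(n)$ at each threshold.

## 4 Further Issues

Two questions remain natural: (1) does the difficulty disappear when all clusters have the same size, and (2) what if the data is read as a stream, so that later points can be compared with a summary of earlier ones?

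For the first question, we can settle the estimation problem, in which the coordinator must output a number in $[r_{opt},\rho\,r_{opt}]$. The value $\sqrt{5(1+\delta)}\,r$ from Algorithm 1 achieves $\rho=\sqrt5+\epsilon$.

**Corollary 1.** *Let $k=3$, $L=U=n/3$ and $M\ge2\lceil1/\epsilon\rceil+1$, where $\epsilon\in(0,1)$. For infinitely many $n$ and $d=O(\epsilon^{-2}\log n)$, estimating $r_{opt}$ within factor $\sqrt5-\epsilon$ in one round, with probability $2/3$, requires messages of $\Omega(\epsilon^3n)$ bits.*

*Proof.* Take one gadget with the parameters of Theorem 1(a), and give $U-2m$ copies of $z$ to an extra machine. There are $3U$ points. If the gadget is linked, the copies fill the third cluster, so $r_{opt}\le1$. If it is unlinked, Lemma 1(ii) gives $r_{opt}>\sqrt5-\epsilon$ with probability at least $0.99$. The two laws of the output are thus at distance at least $1/3-0.01$. For fixed random bits, the extra message is a function of $z$, so Lemma 3 forces $b>s/(5000m^2)$. ∎

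For the second question, the gadget must change, because an algorithm that remembers $a_-$ learns $v$ as soon as it sees the second cloud. We therefore tilt the link away from the line joining the clouds.

**Theorem 3.** *Fix $k\ge7$ and $\epsilon\in(0,1)$. For infinitely many $n$, with $L=1$, a suitable $U$ and $d=O(\epsilon^{-2}\log n)$, every one-pass streaming algorithm that outputs centers of cost at most $(\sqrt3-\epsilon)r_{opt}$ with probability $2/3$ uses $\Omega(\epsilon^3n)$ bits of memory.*

*Proof.* Use the parameters of Section 2.1 with $m=\lceil1/\epsilon\rceil$ and $\eta=\epsilon/13$. Choose $y,v$ independently and uniformly from $V$, and put $u=(2\sqrt2\,y+v)/3$. The stream contains two clouds, each presented as $m$ blocks of $s$ points.

- The first cloud is centered at $0$. Its offsets are independent copies of $u$, built from fresh vectors of $V$.
- The second cloud is centered at $2\sqrt2\,y$. Its offsets are independent and uniform in $V$.

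To link the gadget, overwrite one random offset in each block, by $u$ in the first cloud and by $v$ in the second. The new points are $u$ and $3u$, both at distance $\|u\|$ from $2u$. Combine two gadgets and $k-7$ single points as in Theorem 1, streaming one gadget after the other.

The construction uses at most $10ms$ vectors of $V$, so they are generic with probability at least $0.99$. In that case all offsets have squared norm in $[1-\eta,1+\eta]$. Hence $r_{opt}^2\le1+\eta$ when one gadget is linked.

In an unlinked gadget, an offset has inner product at most $2\eta$ in absolute value with $y$ and with every other offset. Relative to the midpoint $\sqrt2\,y$, its points have the form $\pm\sqrt2\,y+w$ and squared norm at least $3-7\eta$. The mean of $\lceil m/2\rceil$ points from each cloud has squared norm at most $1/m+3\eta$. As in Lemma 1, serving this gadget with three centers gives a squared ratio of at least
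$$\frac{3-1/m-10\eta}{1+\eta}\ge3-2\epsilon>(\sqrt3-\epsilon)^2 .$$

It remains to replace Lemma 3. Fix the random bits, and suppose that the memory has $b\le s/(5000m^2)$ bits. Pass from the unlinked gadget to the linked one by overwriting one block at a time, from the last block to the first.

When a block is changed, all earlier blocks are still unchanged. In the first cloud, the memory before the block is therefore independent of $(y,v)$. In the second cloud, this memory and $y$ are jointly independent of $v$. In both cases the inserted offset is independent of the memory and the cloud center, and has the same law as the other offsets.

By Lemma 2, the joint law of $y$, $v$ and the memory after the block changes by at most $1/(100m)$. The rest of the stream is generated from $(y,v)$ and fresh randomness in the same way before and after the change. The $2m$ changes together thus move the law of the output by at most $0.02$. The argument of Theorem 1 now bounds the success probability by $0.53$, a contradiction. ∎

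We do not know whether $\sqrt3$ is the exact one-pass threshold. We also leave open the one-round threshold for finding the centers when $L=U$, and its exact dependence on $M$ for unrestricted centers.
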